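# Polynomial-Time Contextual Bandits with Continuous Actions: Smoothing Must Be Analytic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which ways of smoothing a continuous action allow a learner to compete with linear policies in polynomial time, with no oracle and arbitrary bounded losses. If the smoothing is analytic, regret $T^{1/2+\epsilon}$ is achievable for every $\epsilon>0$, and Gaussian and Cauchy smoothing admit regret $O(\sqrt{T\log T})$. If it is not, regret $T^{1-\epsilon}$ is impossible for every $\epsilon>0$, provided that continuous LWE is exponentially hard. For uniform smoothing, superpolynomial hardness suffices.

## 1 Introduction

A contextual bandit learner sees a context, takes an action, and learns the loss of that action only. Often the action is a real number, such as a dose or a sending rate, and the loss depends on it in an unknown and possibly discontinuous way. The best action may then be impossible to find.

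Krishnamurthy et al. [1] address this by *smoothing* the benchmark: each policy's action is replaced by a random action nearby. This yields $\sqrt T$ regret for arbitrary losses, but their algorithms enumerate the policies. Majzoubi et al. [2] ask for a tractable version. Their algorithm CATS smooths uniformly over an interval, and its guarantee needs a classification oracle and a realizability assumption. The later algorithm of Zhu and Mineiro [3] needs a correct model of the losses.

Can the assumption-free guarantee be obtained in polynomial time? We answer this for linear policies of bounded norm in arbitrary dimension. The answer depends on the *shape* of the smoothing distribution. We prove three results.

- For Gaussian and Cauchy smoothing with any fixed bandwidth $h$, a polynomial-time algorithm has regret $\mathrm{poly}(1/h)\sqrt{T\log T}$ (Theorem 1). Contexts and losses may be adversarial, and the bound is independent of the dimension. The theorem also covers softmax policies, and the trees of [2] with logistic routing.
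- Every analytic smoothing operator admits regret $T^{1/2+\epsilon}$ in polynomial time (Theorem 2).
- Conversely, under a lattice-based hardness assumption, any operator that admits regret $T^{1-\epsilon}$ in polynomial time is analytic (Theorem 3). This excludes all compactly supported kernels of small bandwidth.

Thus, for a nonconstant operator, the polynomial-time regret exponent is either $1/2$ or $1$.

**Discussion.** Our algorithms first guess the comparator's predictions to constant accuracy, which takes polynomially many guesses. They then learn the terms of the Taylor series around each guess. For the $\sqrt T$ rate, the cost of learning a term must decay faster than its coefficient grows. We obtain this by writing each monomial as a difference of two small squares.

The converse has to work for an arbitrary operator. We show that a learner can detect correlation between a smoothed loss and a wave of frequency $\Theta(\lambda)$ in a Gaussian window of width $\lambda^{-1/2}$. This is the scaling at which continuous LWE becomes hard, so all such correlations must be exponentially small. The same scaling defines the Fourier–Bros–Iagolnitzer (FBI) transform, whose exponential decay characterizes analytic functions.

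The degree of our polynomial running times grows as $h$ shrinks, and the algorithms are not practical. Theorem 3 shows that such growth is unavoidable in general.

**Related work.** Given a policy optimization oracle, near-$\sqrt T$ regret is known for i.i.d. data [4] and for adversarial losses [5]. For smoothed linear policies this optimization is nonconvex, and [6, 7] use local methods. Foster and Krishnamurthy [8] obtain efficiency by competing with a convex surrogate of the loss.

The closest algorithmic work is by Shalev-Shwartz, Shamir and Sridharan [9], in i.i.d. supervised learning. They compete with sigmoids of slope $G$ to accuracy $\epsilon$ using $(G/\epsilon)^{O(G)}$ samples, which corresponds to regret $T^{1-\Theta(1/G)}$. For the error function their bound has a factor $\exp(O(G^2))$. Theorem 1 has regret $\mathrm{poly}(G)\sqrt{T\log T}$ with bandit feedback and adversarial data. Smoothed benchmarks for supervised learning are studied in [10, 11].

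Hardness is known for particular functions, including ReLUs, thresholds and periodic neurons [12, 13, 14]. The last two of these papers use continuous LWE [15], and our reduction follows their correlation-testing approach. The uniform kernel is close to the ReLU case. To our knowledge, the necessity of analyticity is new.

## 2 Preliminaries

**Setting and key definitions.** There are $T\ge2$ rounds. In round $t$, an adversary who knows the past chooses a context $x_t$ in the unit ball of $\mathbb R^d$ and a measurable loss $\ell_t:[0,1]\to[0,1]$. The learner sees $x_t$, plays $a_t\in[0,1]$, and sees $\ell_t(a_t)$.

A *smoothing operator* with $r$ indices is a family of probability densities $k(\cdot\mid u)$ on $[0,1]$, for $u\in[-1,1]^r$. The smoothed version of $f:[0,1]\to[-1,1]$ is
$$\varphi_f(u)=\int k(a\mid u)f(a)\,da .$$
The main example has $r=1$ and
$$k(a\mid u)\propto\kappa\big((a-c)/h\big),\qquad c=(1+u)/2,$$
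for a kernel $\kappa$ and a bandwidth $h\le1$. The choice $\kappa=\mathbb 1_{[-1,1]}$ is the uniform smoothing of [1, 2].

**The performance benchmark.** A matrix $W\in\mathbb R^{r\times d}$ defines the policy that draws its action from $k(\cdot\mid Wx)$. For $B\le1$, let
$$\mathrm{Reg}(T,k,B)=\sup_{\|W\|_F\le B}\ \mathbb E\sum_{t=1}^T\big(\ell_t(a_t)-\varphi_{\ell_t}(Wx_t)\big).$$
The learner itself may play any distribution.

**Classes of operators.** We call $k$ *standard* if $r=1$ and there is a $\Lambda\ge1$ such that each $k(\cdot\mid u)$ has total variation at most $\Lambda$ and $\|k(\cdot\mid u)-k(\cdot\mid u')\|_1\le\Lambda|u-u'|$. All the usual kernels give standard operators. Averaging such a density over $N$ equal bins changes it by at most $\Lambda/N$ in $L^1$.

**Definition 1.** A standard operator is *analytic at $u\in(-1,1)$ with radius $R>0$* if there is an $A$ with the following property. For every $f:[0,1]\to[-1,1]$, the function $\varphi_f$ has a holomorphic extension to the complex disc $\mathbb D(u,R)$ that is bounded by $A$. The operator is *analytic* if it is analytic at every $u\in(-1,1)$.

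The next condition controls relative changes of the density.

**Definition 2.** For $\rho\le1$, an operator is *$(\rho,M)$-regular* if $k\le M$ and there are measurable coefficients $c_\alpha(a,u)$, for $\alpha\in\mathbb N^r\setminus\{0\}$, such that
$$k(a\mid u+z)=k(a\mid u)\Big(1+\sum_\alpha c_\alpha(a,u)z^\alpha\Big),\qquad \sum_\alpha|c_\alpha(a,u)|\rho^{|\alpha|}\le1,$$
whenever $\|z\|_\infty\le\rho$ and $u,u+z\in[-1,1]^r$.

**Computation.** Upper bounds count arithmetic operations and standard numerical steps. They assume access to the known operator $k$ and its Taylor expansions. Lower bounds apply to randomized Boolean circuits. Appendix F places Theorem 2 in the circuit model too.

**Continuous LWE.** A sample is a pair $(y,\zeta)$, where $y\in\mathbb R^n$ has density $\exp(-\pi\|y\|^2)$. In the *null* case, $\zeta$ is uniform on $[0,1)$ and independent of $y$. In the *planted* case,
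$$\zeta=\gamma\langle w,y\rangle+\text{noise}\pmod 1 .$$
Here $w$ is a uniformly random unit vector shared by all samples, and the noise is independent centered Gaussian with variance $1/(8\pi)$.

Let $S(n)$ be the least size of a circuit that distinguishes the two cases with advantage $1/3$ for some $\gamma\in[2\sqrt n,3\sqrt n]$.

- **Assumption P:** $S(n)=n^{\omega(1)}$.
- **Assumption E:** $S(n)\ge2^{c_0n}$ for some $c_0\in(0,1]$ and all large $n$.

For these parameters, Bruna et al. [15] give a polynomial-time quantum reduction from worst-case $n$-dimensional lattice problems with polynomial approximation factors. Assumption P therefore rests on the usual non-uniform lattice assumption. Assumption E is stronger. It matches the best known algorithms for continuous LWE and for those lattice problems.

**Miscellaneous notation.** We write $\langle p,\ell\rangle=\int p\ell$, and $\mathbf 1_i$ for the $i$-th basis vector. The expectation $\mathbb E_t$ conditions on the past and on $(x_t,\ell_t)$. For a symmetric matrix $H$, let
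$$\Phi_D(H)=\mathrm{Tr}(\exp H-I)/D .$$

## 3 Algorithms

### 3.1 Anchors

Following Ben-David, Pál and Shalev-Shwartz [16], we enumerate the possible runs of a perceptron. An *anchor at scale $\delta$* is a list $e$ of at most $\delta^{-2}$ triples $(s,i,b)\in[T]\times[r]\times\{\pm1\}$. Its prediction $u_t^e$ is
$$\delta\sum_{(s,i,b)\in e,\ s\le t}b\,\langle x_s,x_t\rangle\,\mathbf 1_i ,$$
clipped to $[-1,1]^r$. The set $\mathcal E$ of anchors has size at most $(2rT+1)^{1/\delta^2}$. For every $W$, some anchor keeps the residual $z=Wx_t-u_t^e$ within $\delta$ in every coordinate and every round (Lemma 5).

### 3.2 Regular operators

**Learning a small square.** Algorithm 1 predicts $\langle V,Y\rangle^2/\sigma^2$ for an unknown vector $V$. It combines matrix exponential weights [17, 18], the Prod update [19], and gradient truncation as in [20].

> **Algorithm 1: square learner with parameters $(\sigma,\eta)$.** Start with $H=0$.
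>
> - *Predict on $Y$.* Let $\tilde s(Y)=Y^\top\exp(H)Y/(T\sigma^2)$. Return $\hat s(Y)=\min\{1,\tilde s(Y)\}$.
> - *Update on $(Y,g)$.* Let $g'=0$ if $\tilde s(Y)>1$ and $g<0$, and let $g'=g$ otherwise. Add $\ln(1-\eta g')\,YY^\top$ to $H$.

**Monomials as differences of squares.** For anchor $e$ in round $t$, define vectors in $\mathbb R^{rd+1}$ by
$$y_i=(\mathbf 1_ix_t^\top,\,-u^e_{t,i})\quad(i\in[r]),\qquad y_0=(0,\delta).$$
Then $\langle(W,1),y_i\rangle=z_i$ for $i\in[r]$.

Given $\alpha$ with $|\alpha|=j$, let $n=\lceil j/2\rceil$. List each index $i$ exactly $\alpha_i$ times, and append the index $0$ if $j$ is odd. Let $Y$ and $Y'$ be the tensor products of the $y_i$ over the first and last $n$ entries of this list. Set
$$Y_\alpha^\pm=2^{-1-n/2}(Y\pm Y').$$

**Exploration.** Algorithm 2 substitutes predicted monomials into the Taylor series. It aggregates the anchors by EXP4 with a variance bonus [21], and uses implicit exploration [22] at a level that depends on the degree. Its parameters are
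$$\delta=\rho^2/4,\quad m=\lceil\log_4T\rceil,\quad L=\ln(3rT),\quad \nu=\sqrt{ML/T},\quad \beta=15\nu/\rho,$$
$$\sigma_j=(\delta/2)^{\lceil j/2\rceil},\quad \nu_j=\nu/\sigma_j,\quad \eta_j=\nu_j/(2M),\quad \eta=4\rho^{-2}\sqrt{L/(MT)}.$$

> **Algorithm 2.** Let $Q_1$ be uniform on $\mathcal E$. For each anchor and each degree $j\le m$, keep two square learners $\hat s^\pm$ with parameters $(\sigma_j,\eta_j)$. In round $t$:
>
> 1. For each $e$ and $1\le|\alpha|\le m$, compute $\mu^e_\alpha=\hat s^+(Y^+_\alpha)-\hat s^-(Y_\alpha^-)$ with the learners of degree $|\alpha|$.
> 2. With $k_t^e=k(\cdot\mid u_t^e)$, set
> $$p_t^e(a)=k_t^e(a)\Big(1+\sum_{1\le|\alpha|\le m}c_\alpha(a,u_t^e)\,\delta^{|\alpha|}\mu^e_\alpha\Big).$$
> 3. Play $a_t\sim q_t=\sum_eQ_t(e)p_t^e$.
> 4. For each $e$, draw at most one $\alpha$, choosing $\alpha$ with probability $|c_\alpha(a_t,u_t^e)|\rho^{|\alpha|}$. All anchors use the same uniform random number. If $\alpha$ is drawn, update the two learners of degree $j=|\alpha|$ on $(Y_\alpha^\pm,\pm g)$, where
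> $$g=\mathrm{sign}\big(c_\alpha(a_t,u_t^e)\big)\frac{\ell_t(a_t)k_t^e(a_t)}{q_t(a_t)+\nu_j}.$$
> 5. Draw $a_t'$ uniformly from $[0,1]$, without playing it. Set $Q_{t+1}(e)\propto Q_t(e)\exp\big(-\eta(\hat\ell_t(e)-\hat b_t(e))\big)$, where
> $$\hat\ell_t(e)=\frac{\ell_t(a_t)p_t^e(a_t)}{q_t(a_t)},\qquad \hat b_t(e)=\frac{\beta k_t^e(a_t')}{q_t(a_t')+\nu_1}.$$

### 3.3 All analytic operators

An analytic density may have zeros that move with $u$, and then step 2 above could produce negative values. For $r=1$ we instead represent each action probability as a sum of squares.

Fix $B<1$ and $\epsilon>0$. By compactness, there are $\rho\le(1-B)/2$ and $A\ge1$ such that $k$ is analytic with radius $2\rho$ and bound $A$ at every point of $[-B,B]$. Set
$$\delta=\frac\rho2\Big(\frac\rho6\Big)^{1/\epsilon},\qquad n=\Big\lceil\frac{\ln(4AT)}{2\ln(\rho/(2\delta))}\Big\rceil .$$
Use anchors at scale $\delta$. Clip their predictions to $[-B,B]$ and round them toward zero to multiples of $\delta$.

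Split $[0,1]$ into $T$ equal bins, and let $P_i(u)$ be the mass that $k(\cdot\mid u)$ puts on bin $i$. At a rounded prediction $u$, expand $P_i(u+z)=\sum_jb_{ij}z^j$ and define
$$A_i=\sum_{j\ge0}|b_{ij}|\rho^j,\qquad F_i(z)=\sum_{j<2n}b_{ij}z^j+A_i(z/\rho)^{2n}.$$
By Lemma 9, $F_i=\psi_i^2+\tilde\psi_i^2$ for real polynomials of degree at most $n$.

With $y=(x_t,-u)$ and $\bar y=(0,1)$, map a polynomial $\psi=\sum_j\psi^{[j]}z^j$ to the vector
$$Y(\psi)=2^{n/2}\sum_j\psi^{[j]}\,y^{\otimes j}\otimes\bar y^{\otimes(n-j)}.$$
Let $G_{t,i}$ be block diagonal, with one block $Y(\psi_i)Y(\psi_i)^\top+Y(\tilde\psi_i)Y(\tilde\psi_i)^\top$ for each anchor. Finally, set
$$D=(n+1)T|\mathcal E|,\quad \Gamma=\frac{216A}{\delta}\Big(\frac6\rho\Big)^{2n},\quad \eta=\sqrt{\frac{1+\ln D}{3\Gamma T}},\quad \chi(\theta)=\min\{\theta,(1+1/T)\theta\}.$$

> **Algorithm 3.** Start with $H_1=0$. In round $t$:
>
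> 1. Let $C_t=\sum_iG_{t,i}$. Choose $\theta_t$ to minimize $\Phi_D(H_t+\theta C_t)-\chi(\theta)$, and let $H_t'=H_t+\theta_tC_t$.
> 2. Set $p_{t,i}=\mathrm{Tr}(\exp(H'_t)G_{t,i})/D$ and $q_{t,i}=(1-1/T)\,p_{t,i}/\sum_{i'}p_{t,i'}+T^{-2}$.
> 3. Draw $i_t\sim q_t$, and play $a_t$ uniformly in bin $i_t$.
> 4. Set $H_{t+1}=H_t'-\eta\,\ell_t(a_t)G_{t,i_t}/q_{t,i_t}$.

**Computational complexity.** Neither algorithm stores tensors. Both work with Gram matrices of polynomial size (Appendix F).

## 4 Performance guarantees

The proofs are in the appendices.

**Theorem 1.** *If $k$ is $(\rho,M)$-regular with $r$ indices, then Algorithm 2 runs in time $d\cdot(rT)^{O(\rho^{-4}+\log r)}$ and satisfies*
$$\mathrm{Reg}(T,k,1)\le70\,\rho^{-2}\sqrt{MT\ln(3rT)}.$$

**Theorem 2.** *Let $k$ be standard and analytic, and fix $B<1$ and $\epsilon>0$. Algorithm 3 runs in time $d\cdot T^{O(1)}$ and satisfies $\mathrm{Reg}(T,k,B)=O(T^{1/2+\epsilon})$. The implied constants depend only on $k$, $B$ and $\epsilon$.*

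The exponent $1/2$ is optimal whenever $k$ is not constant on $[-B,B]$. This follows from the usual two-point argument, with a fixed context and losses $(1\pm f)/2$ whose sign has an unknown bias of order $T^{-1/2}$.

**Theorem 3.** *Let $k$ be standard, $C\ge1$ and $\epsilon\in(0,1]$. Suppose a learner of size $O((dT)^C)$ has $\mathrm{Reg}(T,k,1)=O(d^CT^{1-\epsilon})$ on all i.i.d. instances.*

1. *Under Assumption P, every $\varphi_f$ is infinitely differentiable on $(-1,1)$.*
2. *Under Assumption E, $k$ is analytic at every $u\in(-1,1)$, with radius $c_1(1-|u|)\epsilon/C$. Here $c_1>0$ depends only on $c_0$.*

*Both parts hold even if each loss is a step function with at most $T$ pieces and is revealed in full after its round.*

Together these give the characterization.

**Corollary 4.** *Under Assumption E, the following are equivalent for a standard operator $k$.*

1. *$k$ is analytic.*
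2. *For every $B<1$ and every $\epsilon>0$, a learner of polynomial size has regret $O(T^{1/2+\epsilon})$.*
3. *For every $B<1$ and some $\epsilon>0$, a learner of polynomial size has regret $\mathrm{poly}(d)\,T^{1-\epsilon}$ on i.i.d. instances.*

*Proof.* Theorem 2 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. For $3\Rightarrow1$, apply Theorem 3 to $u\mapsto k(\cdot\mid Bu)$ for each $B<1$. ∎

## 5 Examples

**Tractable operators.** Besides kernels, we consider two operators with a gain $G\ge1$, which plays the role of the total weight norm.

- The *softmax* operator picks one of $K$ equal bins with probability proportional to $\exp(Gu_i)$, and plays uniformly in it.
- The *logistic tree* is a tree policy of [2] with $K$ leaves and randomized routers. Node $v$ routes left with probability $1/(1+\exp(-Gu_v))$. The leaf's action is smoothed uniformly with bandwidth $h$.

Appendix E verifies the following parameters. None of the bounds requires realizability.

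| Operator | $\rho$ | $M$ | Regret from Theorem 1 |
|---|---|---|---|
| Gaussian, $\kappa(s)=\exp(-s^2/2)$ | $h^2/4$ | $2/h$ | $O(h^{-9/2}\sqrt{T\log T})$ |
| Cauchy, $\kappa(s)=1/(1+s^2)$ | $h/4$ | $2/h$ | $O(h^{-5/2}\sqrt{T\log T})$ |
| Softmax | $1/(4G)$ | $K$ | $O(G^2\sqrt{KT\log(KT)})$ |
| Logistic tree | $1/(4G\log_2K)$ | $1/h$ | $O(G^2\log^2K\sqrt{T\log(KT)/h})$ |

**Intractable operators.** Let $\kappa$ be a kernel of bounded variation supported in $[-1,1]$ that gives a standard operator, and let $h<1/2$. Let $s$ be the right end of its essential support, and let $f$ be the indicator of $[1/2+sh,1]$. Then $\varphi_f$ vanishes for $u\le0$ and is positive for small $u>0$. So the operator is not analytic.

For the uniform, triangular and Epanechnikov kernels, $\varphi_f$ is a nonzero polynomial just to the right of $0$. It is therefore not infinitely differentiable, and Assumption P already rules out regret $\mathrm{poly}(d)\,T^{1-\epsilon}$. The obstacle is purely computational: EXP4 on a net of policies has regret $\tilde O(\sqrt{dT/h})$ [1].

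**The degree of the running time.** The Cauchy operator has radius at most $2h$ at $u=0$ (Appendix E). Under Assumption E, regret $O(T^{0.9})$ thus forces the exponent $C$ to be $\Omega(1/h)$. Theorem 1 attains exponent $O(h^{-4})$.

## 6 Conclusion

For linear policies and under Assumption E, smoothing allows efficient learning with arbitrary losses exactly when it is analytic. In that case efficiency costs nothing in the regret exponent. It remains open to find the best degree of the running time, and to remove the $\epsilon$ in Theorem 2.

## A Key lemmas

**Lemma 5.** *For each $W$ with $\|W\|_F\le1$, there is an anchor $e^\star$ with $\|Wx_t-u_t^{e^\star}\|_\infty\le\delta$ for all $t$. Its triples with time at most $t$ depend only on $W$ and $x_1,\dots,x_t$.*

*Proof.* Start with $\hat W=0$. In round $t$, while some coordinate $i$ of $(W-\hat W)x_t$ exceeds $\delta$ in absolute value, let $b$ be its sign. Record $(t,i,b)$ and add $b\delta\mathbf 1_ix_t^\top$ to $\hat W$. Each step lowers $\|W-\hat W\|_F^2$ by more than $2\delta^2-\delta^2$, so there are at most $\delta^{-2}$ steps. Clipping does not increase the error. ∎

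Anchors with the same triples up to time $t$ behave identically through round $t$. Hence, although $e^\star$ depends on future contexts, its predictions in round $t$ are fixed under $\mathbb E_t$. We use this whenever we take expectations.

**Lemma 6.** *Let $H$ and $X$ be symmetric, and let $\|V\|\le1$.*

1. *If $H$ has rank at most $D$, then $\Phi_D(H)\ge V^\top HV-\ln D-1$.*
2. *$\Phi_D(H+X)\le\Phi_D(H)+\mathrm{Tr}\big(\exp(H)(\exp X-I)\big)/D$.*

*Proof.* Let $\lambda=\max\{0,\lambda_{\max}(H)\}$, so $\lambda\ge V^\top HV$. Each nonzero eigenvalue contributes at least $-1$ to the trace. Therefore
$$\Phi_D(H)\ge(\exp\lambda-1)/D-1.\tag{1}$$
Part 1 follows from $\exp(\lambda-\ln D)\ge1+\lambda-\ln D$. Part 2 is the Golden–Thompson inequality, $\mathrm{Tr}\exp(H+X)\le\mathrm{Tr}(\exp H\exp X)$. ∎

**Lemma 7.** *Suppose Algorithm 1 receives at most $T$ updates $(Y_t,g_t)$ with $\|Y_t\|\le1$ and $|\eta g_t|\le1/2$. Suppose $\|V\|\le1$ and $s_t:=\langle V,Y_t\rangle^2/\sigma^2\le1$ for all $t$. Then*
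$$\sum_tg_t\big(\hat s(Y_t)-s_t\big)\le\frac{1+\ln T}{\eta\sigma^2}+\eta\sum_tg_t^2,$$
*where each prediction is made before the corresponding update.*

*Proof.* Write $\hat s_t$ and $\tilde s_t$ for the two predictions on $Y_t$. First,
$$g_t(\hat s_t-s_t)\le g'_t(\tilde s_t-s_t).$$
This is an equality if $\tilde s_t\le1$. If $\tilde s_t>1$, it follows from $s_t\le1$ when $g_t<0$, and from $\hat s_t\le\tilde s_t$ when $g_t\ge0$.

For $\|Y\|\le1$, convexity gives $\exp(\theta YY^\top)-I\preceq(\exp\theta-1)YY^\top$. By Lemma 6(2), the final matrix satisfies
$$\Phi_T(H)\le-\eta\sigma^2\sum_tg_t'\tilde s_t.$$
Since $\ln(1-x)\ge-x-x^2$ for $|x|\le1/2$, we also have
$$V^\top HV\ge-\sigma^2\sum_ts_t\big(\eta g_t'+\eta^2g_t'^2\big).$$
Combine these by Lemma 6(1), divide by $\eta\sigma^2$, and use $s_tg_t'^2\le g_t^2$. ∎

## B Proof of Theorem 1

Fix $W$. We write $k_t^\star$, $p_t^\star$ and $\mu_{t,\alpha}$ for the quantities of $e^\star$, and let $z_t=Wx_t-u_t^{e^\star}$.

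We first check that each $p_t^e$ is a density. Integrating the expansion in Definition 2 over $a$ gives a power series in $z$ that vanishes on an open set. Hence $\int k(a\mid u)c_\alpha(a,u)\,da=0$ for all $\alpha$, and $p_t^e$ integrates to one. Since $|\mu_\alpha^e|\le1$ and $\delta/\rho\le1/4$,
$$\tfrac34k_t^e\le p_t^e\le\tfrac54k_t^e.\tag{2}$$

**Lemma 8.** *Let $b_t=\int k_t^\star/(q_t+\nu_1)$. Then*
$$\mathbb E\sum_t\big(\langle p_t^\star,\ell_t\rangle-\varphi_{\ell_t}(Wx_t)\big)\le1+\frac{20ML}{\rho\nu}+\beta\,\mathbb E\sum_tb_t .$$

*Proof.* Define
$$X_{t,j}(a)=\sum_{|\alpha|=j}\rho^jc_\alpha(a,u_t^{e^\star})\big(\mu_{t,\alpha}-z_t^\alpha/\delta^j\big),\qquad R_{t,j}=\int\ell_tk_t^\star X_{t,j}.$$
Then $|X_{t,j}|\le2$. The Taylor terms of degree above $m$ contribute at most $(\delta/\rho)^{m+1}\le1/T$. Thus
$$\langle p_t^\star,\ell_t\rangle-\varphi_{\ell_t}(Wx_t)\le\frac1T+\sum_{j\le m}(\delta/\rho)^jR_{t,j}.\tag{3}$$

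Fix $j$, and let $n=\lceil j/2\rceil$ and $V=2^{-n/2}(W,1)^{\otimes n}$. We have $\|V\|\le1$ and $\|Y_\alpha^\pm\|\le1$, because $(W,1)$ and all the $y_i$ have norm at most $\sqrt2$. Moreover,
$$\langle V,Y_\alpha^\pm\rangle=2^{-n-1}(P\pm P'),$$
where $P$ and $P'$ are each a product of $n$ numbers in $[-\delta,\delta]$, and $PP'=z_t^\alpha\delta^{2n-j}$. It follows that $|\langle V,Y^\pm_\alpha\rangle|\le\sigma_j$ and
$$\frac{\langle V,Y_\alpha^+\rangle^2-\langle V,Y_\alpha^-\rangle^2}{\sigma_j^2}=\frac{z_t^\alpha}{\delta^j}.$$

Let $\alpha_t$ and $g_t$ be as in step 4, with $g_t=0$ if no monomial of degree $j$ is drawn. Then $|\eta_jg_t|\le\eta_jM/\nu_j=1/2$. Applying Lemma 7 to both learners gives
$$\sum_tg_t\big(\mu_{t,\alpha_t}-z_t^{\alpha_t}/\delta^j\big)\le\frac{2L}{\eta_j\sigma_j^2}+2\eta_j\sum_tg_t^2 .$$
Since $\nu_j\ge\nu_1$, the conditional expectation of the $t$-th term on the left is
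$$\int\ell_tk_t^\star X_{t,j}\frac{q_t}{q_t+\nu_j}\ \ge\ R_{t,j}-2\nu_jb_t .$$
Also $\mathbb E_tg_t^2\le\int q_t(k_t^\star)^2/(q_t+\nu_j)^2\le Mb_t$. Substituting $\eta_j$ and $\nu_j$,
$$\mathbb E\sum_tR_{t,j}\le\frac1{\sigma_j}\Big(\frac{4ML}\nu+3\nu\,\mathbb E\sum_tb_t\Big).$$

Finally, $(\delta/\rho)^j/\sigma_j$ equals $2^{-n}$ for $j=2n$, and $(4/\rho)2^{-n}$ for $j=2n-1$. These numbers sum to at most $5/\rho$, so (3) gives the lemma. ∎

*Proof of Theorem 1.* We may assume $\eta\le1/(2M)$. Otherwise $T<8\rho^{-2}\sqrt{MLT}$ and the bound is trivial. Since $\hat b_t\le\beta M/\nu_1=15M\rho/8$, we then have $\eta\hat b_t\le1$.

The usual analysis of exponential weights, with $\exp(-x)\le1-x+x^2$ for $x\ge-1$, gives
$$\sum_t\Big(\mathbb E_{e\sim Q_t}[\hat\ell_t-\hat b_t]-\hat\ell_t(e^\star)+\hat b_t(e^\star)\Big)\le\frac{\ln|\mathcal E|}\eta+\eta\sum_t\mathbb E_{e\sim Q_t}[\hat\ell_t^2+\hat b_t^2].$$
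We evaluate the terms using (2):

- $\mathbb E_{e\sim Q_t}\hat\ell_t=\ell_t(a_t)$ and $\mathbb E_t\,\mathbb E_{e\sim Q_t}\hat\ell_t^2\le5M/4$.
- $\eta\,\mathbb E_{e\sim Q_t}\hat b_t^2\le\mathbb E_{e\sim Q_t}\hat b_t\le4\beta/3$.
- $\mathbb E_t\hat\ell_t(e^\star)=\langle p_t^\star,\ell_t\rangle$ and $\mathbb E_t\hat b_t(e^\star)=\beta b_t$.

As $\ln|\mathcal E|\le16L/\rho^4$, we obtain
$$\mathbb E\sum_t\big(\ell_t(a_t)-\langle p_t^\star,\ell_t\rangle\big)\le\frac{16L}{\rho^4\eta}+\frac54\eta MT+\frac83\beta T-\beta\,\mathbb E\sum_tb_t .$$
Adding Lemma 8 cancels the terms in $b_t$. What remains is
$$1+(9\rho^{-2}+60\rho^{-1})\sqrt{MLT}\le70\rho^{-2}\sqrt{MLT}.$$
The running time is bounded in Appendix F. ∎

## C Proof of Theorem 2

**Lemma 9.** *At each rounded prediction $u$, every $F_i$ is a sum of two squares of real polynomials of degree at most $n$. For $|z|\le2\delta$,*
$$F_i(z)\ge P_i(u+z),\qquad 1\le\sum_iF_i(z)\le1+1/T.\tag{4}$$
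*Moreover, $\sum_i\|G_{t,i}\|\le\Gamma=O(T^\epsilon)$.*

*Proof.* Apply Cauchy's estimate to $\varphi_f$, where $f$ equals $\mathrm{sign}(b_{ij})$ on bin $i$. This gives $\sum_i|b_{ij}|\le A(2\rho)^{-j}$, and hence $\sum_iA_i\le2A$.

For $|z|\le\rho$, we have $u+z\in[-1,1]$, and the Taylor remainder is at most $A_i(z/\rho)^{2n}$ in absolute value. So
$$0\le F_i(z)-P_i(u+z)\le2A_i(z/\rho)^{2n}.$$
This proves (4), because $4A(2\delta/\rho)^{2n}\le1/T$.

For $|z|\ge\rho$, the Taylor polynomial is itself at most $A_i(z/\rho)^{2n}$ in absolute value. Thus $F_i\ge0$ on all of $\mathbb R$. A nonnegative univariate polynomial is a sum of two squares.

On $[-\rho,\rho]$ we have $F_i\le2A_i$, so $|\psi_i|$ and $|\tilde\psi_i|$ are at most $\sqrt{2A_i}$ there. A polynomial of degree $n$ bounded by $1$ on $[-1,1]$ has coefficients of total absolute value at most $3^{n+1}$. Indeed, its Chebyshev coefficients are at most $2$, and the coefficients of the $j$-th Chebyshev polynomial have total absolute value at most $3^j$. Therefore
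$$\|Y(\psi_i)\|\le2^n3^{n+1}\rho^{-n}\sqrt{2A_i},$$
and likewise for $\tilde\psi_i$.

Each block of $G_{t,i}$ thus has norm at most $36A_i(6/\rho)^{2n}$. Bound the maximum over blocks by a sum over the at most $3/\delta$ rounded predictions, and sum over $i$. This gives $\Gamma$. Finally, $(6/\rho)^{2n}\le(6/\rho)^2(4AT)^\epsilon$. ∎

*Proof of Theorem 2.* Fix $W$ with $\|W\|\le B$. After rounding, the residual $z_t$ of $e^\star$ satisfies $|z_t|\le2\delta$. Let $V$ equal $2^{-n/2}(W,1)^{\otimes n}$ in the block of $e^\star$, and zero elsewhere. Then
$$F_{t,i}:=V^\top G_{t,i}V=F_i(z_t).$$
By (4), $V^\top C_tV\in[1,1+1/T]$, so $\theta\,V^\top C_tV\ge\chi(\theta)$ for all $\theta$. Each anchor contributes at most $n+1$ directions per round, so all matrices in the run have rank at most $D$.

The objective in step 1 is convex. By (1), and since $C_t\succeq0$ is nonzero, it tends to infinity in both directions. At its minimizer,
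$$\sum_ip_{t,i}\in[1,1+1/T],\qquad\Phi_D(H'_t)\le\Phi_D(H_t)+\chi(\theta_t).$$
The first claim is the optimality condition, and the second compares $\theta_t$ with $0$. In particular, $p_{t,i}\le3q_{t,i}$.

For $X\succeq0$ we have $\exp(-X)\preceq I-X+\|X\|X$. By Lemma 6(2),
$$\Phi_D(H_{t+1})\le\Phi_D(H_t)+\chi(\theta_t)-\eta\ell_t(a_t)\frac{p_{t,i_t}}{q_{t,i_t}}+\eta^2\|G_{t,i_t}\|\frac{p_{t,i_t}}{q_{t,i_t}^2}.$$
By Lemma 6(1),
$$\Phi_D(H_{T+1})\ge\sum_t\Big(\chi(\theta_t)-\eta\ell_t(a_t)\frac{F_{t,i_t}}{q_{t,i_t}}\Big)-\ln D-1 .$$
Let $\bar\ell_{t,i}$ be the average of $\ell_t$ on bin $i$. Sum the first inequality over $t$, compare with the second, and take expectations:
$$\mathbb E\sum_{t,i}\bar\ell_{t,i}(p_{t,i}-F_{t,i})\le\frac{1+\ln D}\eta+3\eta\Gamma T .$$

Now $\mathbb E_t\ell_t(a_t)\le\sum_i\bar\ell_{t,i}p_{t,i}+1/T$. By (4) and the binning bound,
$$\sum_i\bar\ell_{t,i}F_{t,i}\le\varphi_{\ell_t}(Wx_t)+(\Lambda+1)/T.$$
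So the regret is at most $2\sqrt{3\Gamma T(1+\ln D)}+\Lambda+2$. This is $O(T^{1/2+\epsilon})$, because $\Gamma=O(T^\epsilon)$ and $\ln D=O(\log T)$. The running time is bounded in Appendix F. ∎

## D Proof of Theorem 3

Fix $u_0\in(-1,1)$. Let $\tau=(1-|u_0|)/2$ and $\xi=4\tau$. Extend each $\varphi_f$ by zero outside $[-1,1]$. Its FBI transform is the entire function
$$\Psi_\lambda(s)=\int\varphi_f(u)\exp\big(-\lambda(u-s)^2+\mathrm i\xi\lambda(u-s)\big)\,du .$$
Define
$$\Delta(\lambda)=\sqrt{\lambda/\pi}\ \sup_{|f|\le1}\ \sup_{s\in[u_0-\tau,\,u_0+\tau]}|\Psi_\lambda(s)|\ \le1 .$$
We first show that a learner forces $\Delta$ to decay. We then recover $\varphi_f$ from its transform.

### D.1 From a learner to a distinguisher

**Lemma 10.** *Assume the learner of Theorem 3 exists, and let $n=\lfloor\lambda\tau^2/\pi\rfloor$. For all large $\lambda$, either $\Delta(\lambda)\le2^{7-n}$ or $S(n)\le n^{O(1)}\Delta(\lambda)^{-4C/\epsilon}$.*

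*Proof.* Write $\Delta=\Delta(\lambda)$ and assume $\Delta>2^{7-n}$. Choose $s$ and $f$ attaining at least $3/4$ of the supremum. Replace $f$ by its averages on $N=\lceil4\Lambda/\Delta\rceil$ bins. This changes $\varphi_f$ by at most $\Delta/4$, so now
$$\sqrt{\lambda/\pi}\,|\Psi_\lambda(s)|\ge\Delta/2 .$$
Let $\vartheta=\arg\Psi_\lambda(s)$ and $\gamma=2\tau\sqrt{\lambda/\pi}\in[2\sqrt n,3\sqrt n]$.

We turn a sample $(y,\zeta)$ into a round in dimension $d=n+1$:
$$x=\big(\sqrt{1-\tau},\ \sqrt{\tau/n}\;y\big),\qquad\ell(a)=\tfrac12\big(1-f(a)\cos(2\pi\zeta-\vartheta)\big).$$
If $\|y\|^2>n$, we use $x=0$ and $\ell\equiv1/2$ instead. Thus $\|x\|\le1$ always. The exception has probability at most $2^{-n}$, by Markov's inequality and $\mathbb E\exp(\pi\|y\|^2/2)=2^{n/2}$.

*Null case.* The phase $\zeta$ is uniform and independent of the context and the action. So the learner's expected loss is $1/2$ in every round.

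*Planted case.* Fix the secret $w$, and consider
$$W=\big(s/\sqrt{1-\tau},\ \sqrt{\pi n/(\lambda\tau)}\;w\big).$$
Since $|s|\le1-\tau$ and $\pi n\le\lambda\tau^2$, we have $\|W\|\le1$. Ignoring the exception, $Wx=s+v$, where $v=\sqrt{\pi/\lambda}\,\langle w,y\rangle$. This variable has density $\sqrt{\lambda/\pi}\exp(-\lambda v^2)$, and $2\pi\gamma\langle w,y\rangle=\xi\lambda v$. The characteristic function of the noise at $2\pi$ is $\exp(-\pi/4)$. Hence
$$\mathbb E\big[\varphi_f(s+v)\cos(2\pi\zeta-\vartheta)\big]=\exp(-\pi/4)\sqrt{\lambda/\pi}\,|\Psi_\lambda(s)|\ge0.22\,\Delta .$$
The exception changes this by at most $2^{-n}<\Delta/128$. So the policy $W$ has expected loss at most $1/2-0.1\Delta$.

*The test.* Round all numbers to $O(\log(n/\Delta))$ bits, keeping contexts in the unit ball and losses in $[0,1]$. Since $k$ is Lipschitz in $u$, this changes each of the two expected losses by at most $0.01\Delta$.

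Choose $T=O((n^C/\Delta)^{1/\epsilon})$ with $T\ge N$, so that the regret is at most $0.01\Delta T$. For each fixed $w$ the rounds are i.i.d. The learner's expected average loss is therefore at most $1/2-0.08\Delta$ in the planted case. It is at least $1/2-0.01\Delta$ in the null case.

Averaging $O(\Delta^{-2})$ independent runs distinguishes the two cases with advantage $1/3$. With $f$ and $\vartheta$ hard-wired, the circuit has size
$$n^{O(1)}\Delta^{-2}(T^C+TN)\le n^{O(1)}\Delta^{-4C/\epsilon}.\qquad∎$$

Under Assumption P, the lemma gives $\Delta(\lambda)=\lambda^{-\omega(1)}$. Under Assumption E it gives, for all large $\lambda$,
$$\Delta(\lambda)\le\exp(-b\lambda),\qquad b=\frac{c_0\epsilon\tau^2}{20C}.\tag{5}$$

### D.2 From decay to analyticity

That decay of the FBI transform implies regularity is classical; see [23]. We give the argument, through Lebeau's inversion formula, because we need an explicit radius and uniformity in $f$.

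**Lemma 11.** *Let*
$$J_\lambda(s)=\int\varphi_f(u)\,\frac{\sin(\xi\lambda(u-s))}{\pi(u-s)}\exp(-\lambda(u-s)^2)\,du .$$
*For $s\in(-1,1)$ and $\lambda_0>0$,*
$$\varphi_f(s)=J_{\lambda_0}(s)+\frac1{2\pi}\int_{\lambda_0}^\infty\mathrm{Re}\Big(\xi\Psi_\lambda(s)+\frac{\mathrm i}\lambda\Psi_\lambda'(s)\Big)\,d\lambda .\tag{6}$$

*Proof.* The kernel in $J_\lambda$ has total integral $\mathrm{erf}(\xi\sqrt\lambda/2)$, which tends to $1$. Since $k$ is standard, $|\varphi_f(s+v)-\varphi_f(s)|\le\Lambda'|v|$ for all real $v$, where $\Lambda'=\max\{\Lambda,1/(1-|s|)\}$. So replacing $\varphi_f(u)$ by $\varphi_f(s)$ changes $J_\lambda(s)$ by $O(\lambda^{-1/2})$. Thus $J_\lambda(s)\to\varphi_f(s)$.

Let $E(v)=\varphi_f(s+v)\exp(-\lambda v^2+\mathrm i\xi\lambda v)$. Differentiation gives
$$\partial_\lambda J_\lambda(s)=\frac1\pi\,\mathrm{Re}\int(\xi+\mathrm iv)E(v)\,dv,\qquad\Psi_\lambda'(s)=\int(2\lambda v-\mathrm i\xi\lambda)E(v)\,dv .$$
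Therefore $\partial_\lambda J_\lambda=\frac1{2\pi}\mathrm{Re}(\xi\Psi_\lambda+\mathrm i\Psi'_\lambda/\lambda)$. Integrate over $\lambda$. ∎

*Proof of Theorem 3.* We use the two-constants theorem in the following form. There is an absolute constant $\omega_0\in(0,1)$ with this property: a holomorphic function bounded by $K$ on $\mathbb D(s,R)$, and by $\Delta\le K$ on the real diameter, is bounded by $\Delta^{\omega_0}K^{1-\omega_0}$ on $\mathbb D(s,R/2)$.

If $|\mathrm{Im}\,s|\le R\le\tau$, the definition of $\Psi_\lambda$ gives
$$|\Psi_\lambda(s)|\le2\exp\big(\lambda(R^2+\xi R)\big)\le2\exp(5\tau R\lambda).$$
For $\lambda\ge\pi$, we also have $|\Psi_\lambda|\le\Delta(\lambda)$ on $[u_0-\tau,u_0+\tau]$. So whenever $[s-R,s+R]$ lies in that interval,
$$|\Psi_\lambda|\le2\Delta(\lambda)^{\omega_0}\exp(5\tau R\lambda)\quad\text{on }\mathbb D(s,R/2).\tag{7}$$

*Part 1.* Take $R=1/\lambda$ and $|s-u_0|\le\tau/2$, with $\lambda$ large. By (7) and Cauchy's estimate,
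$$|\Psi_\lambda^{(j)}(s)|=O_j\big(\lambda^j\Delta(\lambda)^{\omega_0}\big).$$
This decays faster than any power of $\lambda$. Hence (6) can be differentiated any number of times near $u_0$.

*Part 2.* Take $s=u_0$ and $R=\omega_0b/(10\tau)\le\tau$. By (5) and (7), there is a $\lambda_0$, independent of $f$, such that
$$|\Psi_\lambda|\le2\exp(-\omega_0b\lambda/2)\quad\text{on }\mathbb D(u_0,R/2),\ \text{for all }\lambda\ge\lambda_0 .$$
By Cauchy's estimate, $\Psi'_\lambda$ obeys the same bound times $4/R$ on $\mathbb D(u_0,R/4)$. So
$$U(s)=\int_{\lambda_0}^\infty\big(\xi\Psi_\lambda(s)+\mathrm i\Psi_\lambda'(s)/\lambda\big)\,d\lambda$$
is holomorphic on that disc and bounded uniformly in $f$. The same holds for $J_{\lambda_0}$. By (6), the function
$$J_{\lambda_0}(s)+\frac{U(s)+\overline{U(\bar s)}}{4\pi}$$
extends $\varphi_f$. The radius is $R/4=c_1(1-|u_0|)\epsilon/C$, with $c_1=\omega_0c_0/1600$. ∎

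## E Verification of the examples

For a power series $F$ in $z$, let $\|F\|_\rho=\sum_\alpha|F_\alpha|\rho^{|\alpha|}$. This norm is submultiplicative.

Suppose $k(a\mid u)\propto g(a,u)$ and $g(a,u+z)/g(a,u)=1+F_a(z)$, with $\|F_a\|_\rho\le1/3$. Let $\bar F$ be the average of $F_a$ under $k(\cdot\mid u)$. Then
$$\frac{k(a\mid u+z)}{k(a\mid u)}-1=\frac{F_a-\bar F}{1+\bar F}$$
has norm at most $1$. It therefore suffices to check that $\|F_a\|_\rho\le1/3$.

**Gaussian.** Here $1+F_a=\exp\big(((a-c)z-z^2/4)/(2h^2)\big)$. For $\rho=h^2/4$ the exponent has norm at most $5/32$, and $\exp(5/32)-1<1/3$.

**Cauchy.** Here $1+F_a=1/(1+Z)$, where $Z=(z^2/4-(a-c)z)/(h^2+(a-c)^2)$. For $\rho=h/4$ we have $\|Z\|_\rho\le1/8+1/64<1/4$, which suffices.

For both kernels the normalizer is at least $h\kappa(1)\ge h/2$, so $M=2/h$.

**Softmax.** Here $F_a=\exp(Gz_i)-1$ on bin $i$, and $\exp(1/4)-1<1/3$.

**Logistic tree.** Let $n=\log_2K$ and $\rho=1/(4Gn)$. A routing probability $p$ changes by the factor $1/(1+Z)$, where $Z=(1-p)(\exp(\pm Gz_v)-1)$ has norm at most $1/(3n)$. So the relative change of a leaf's probability has norm at most $(1-1/(3n))^{-n}-1\le1/2$. The relative change of $k(a\mid u)$ is a convex combination of these. Each leaf's density is at most $1/h$.

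**The Cauchy radius.** Let $f$ be the indicator of $[0,1/2]$. Then
$$\varphi_f(u)\Big(\arctan\frac{1-c}h+\arctan\frac ch\Big)=\arctan\frac ch-\arctan\frac u{2h}.$$
The last term is unbounded as $u\to2\mathrm ih$, while the other arctangents are bounded on $\mathbb D(0,2h)$. So $\varphi_f$ has no bounded holomorphic extension to that disc.

## F Implementation

**Gram matrices.** Every matrix in our algorithms has the form $\mathbf Y\Theta\mathbf Y^\top$. Here $\Theta$ is diagonal, and the columns of $\mathbf Y$ are the feature vectors used so far, including the current ones. With $\mathbf K=\mathbf Y^\top\mathbf Y$, the power series gives
$$\mathbf Y^\top\exp(\mathbf Y\Theta\mathbf Y^\top)\mathbf Y=\mathbf K\exp(\Theta\mathbf K),\qquad\mathrm{Tr}\big(\exp(\mathbf Y\Theta\mathbf Y^\top)-I\big)=\mathrm{Tr}\big(\exp(\Theta\mathbf K)-I\big).$$
Inner products of tensor products factor. So $\mathbf K$ is computable from the anchors' predictions and the numbers $\langle x_s,x_t\rangle$.

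**Algorithm 2.** There are at most $(3rT)^{16/\rho^4}$ anchors and $(r+1)^m$ monomials. Each prediction uses a Gram matrix of order at most $T$. By (2), we can sample $p_t^e$ by rejection from $k_t^e$ in $5/4$ expected trials. This gives the time in Theorem 1.

**Algorithm 3.** The Gram matrix has order at most $2T^2|\mathcal E|=T^{O(1)}$. Step 1 is a one-dimensional convex minimization. The polynomials $\psi_i,\tilde\psi_i$ form a table of $O(T\log T)$ numbers that does not depend on the data. It can be computed from the Taylor coefficients by root finding, or hard-wired into a circuit.

**Precision.** All matrices in Algorithm 3 have norm $T^{O(1)}$. For the loss updates, this follows from $q_{t,i}\ge T^{-2}$. These updates can only decrease $\Phi_D$, so
$$-1\le\Phi_D(H'_t)\le\sum_{s\le t}\chi(\theta_s)\le V^\top H_t'V+T^{O(1)}.$$
By (1), this forces $\lambda_{\max}(H'_t)=O(\log T)$. Hence the partial sums, and with them each $|\theta_t|$, are $T^{O(1)}$.

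Every step can therefore be carried out to any inverse polynomial accuracy with polynomially many bits. The inequalities in Appendix C apply to whichever coefficients are actually stored, so rounding errors only add up across rounds. Theorem 2 thus holds for circuits of polynomial size, as used in Corollary 4.
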